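\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\CPT}{\mathrm{CPT}}
\newcommand{\SL}{\mathrm{SL}}
\allowdisplaybreaks

\title{A converse to the Wasserstein approach to risk estimation}
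\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prashanth and Bhat bound the estimation error for two classes of risk measures, Type-1 and Type-2, through the Wasserstein distance between the empirical and true distributions. This paper shows that the reduction is lossless for these classes. We construct a single monotone, cash-additive, positively homogeneous and Wasserstein-Lipschitz risk measure that is as hard to estimate as the whole distribution. This holds up to absolute constants for every sample size, every confidence level of at least $0.9$, and every tail class, meaning a convex set of distributions with bounded first moments that is closed under lightening the tails. We prove a corresponding result for the Type-2 class with the exponents that arise in cumulative prospect theory (CPT). In particular, the polynomial and logarithmic losses in the Type-2 bounds are necessary, and with only a second moment bound, no estimator attains the rate $n^{-1/2}$ for our Lipschitz risk measure. Additional structure gives better rates. Convex Lipschitz risk measures are no harder to estimate than the mean, and under a moment bound of order above two, the CPT-value is polynomially easier than the worst Type-2 measure.
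\end{abstract}

\section{Introduction}

A risk measure assigns one number to a distribution, and one number is often easier to estimate than the distribution itself. Nevertheless, a convenient way to estimate a risk measure is to estimate the distribution and appeal to continuity. \citet{pb} develop this into a unified theory based on the Wasserstein distance $W_1$. Their Type-1 (T1) risk measures are H\"older continuous in $W_1$, and include conditional value-at-risk (CVaR). Their Type-2 (T2) risk measures satisfy a truncated H\"older condition, and include the CPT-value.

Some of the resulting bounds look like products of the method. For a CPT weight function with H\"older exponent $\alpha$ and a distribution with $\beta>2$ moments, the error with $n$ samples is of order $n^{-(\beta\alpha-1)/(2\beta-2)}$. For sub-Gaussian distributions, the rate $n^{-\alpha/2}$ is multiplied by $(\log n)^{(1-\alpha)/2}$. We ask whether another analysis, or another estimator, can do better for these classes under any assumption on the tails.

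We answer this question for all \emph{tail classes} $\cP$ (Definition~\ref{def:tail}), all $n\ge1$ and all failure probabilities $\delta\le1/10$. Our results are as follows.
\begin{enumerate}
\item[(1)] There is one T1 risk measure $\rho_1$, satisfying every axiom of coherence except subadditivity, such that for every tail class $\cP$ and every $n$,
\begin{equation}\label{eq:headline}
c\,\sup_{F\in\cP}\E\, W_1(F_n,F)\;\le\;\inf_{\hat\rho}\sup_{F\in\cP}\E|\hat\rho-\rho_1(F)|\;\le\;\tfrac32\sup_{F\in\cP}\E\, W_1(F_n,F).
\end{equation}
Here $F_n$ is the empirical distribution and $c>0$ is an absolute constant. We also determine the optimal error at confidence $1-\delta$. A truncated plug-in estimator, tuned to $\cP$ and $\delta$, attains it.
\item[(2)] For each $\alpha\in(0,1)$, there is one T2 risk measure $\rho_2$ with the CPT exponents that is hardest in its class, up to absolute constants. This holds on every tail class on which the tail integral in the T2 condition is bounded. It follows that both rates quoted above are optimal for T2.
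\item[(3)] Convex Lipschitz risk measures can be estimated at the rate of the mean on every tail class. Under a second moment bound, this rate is $n^{-1/2}$, whereas the rate for $\rho_1$ is $\sqrt{\log n/n}$.
\item[(4)] For the CPT-value itself, both T2 rates quoted above can be improved. As a by-product, we answer a question of \citet{pb} on CPT bandits with sub-Gaussian arms.
\end{enumerate}
Table~\ref{tab:rates} evaluates these results for the usual assumptions. The main difficulty in (1) and (2) is the order of the quantifiers, since the risk measure is fixed before $\cP$, $n$ and $\delta$ are chosen. We build it from the distance to a set of distributions whose probability masses spell out words of a code. The code tolerates insertions and deletions, which keeps the hard instances for different classes and sample sizes from interfering with one another.

\begin{table}[t]
\centering
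\caption{Order of the optimal error at confidence $1-\delta$ for the worst risk measure in each family, where $m=n/\log(1/\delta)\ge1$ and $\delta\le1/10$. The last column gives upper bounds only. In the moment rows, the last two columns assume $\beta\alpha>1$, and the last also assumes $\beta\alpha\neq2$.}
\label{tab:rates}
\smallskip
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c|c}
\toprule
\textbf{Assumption} & \textbf{Lipschitz T1} & \textbf{Convex Lipschitz} & \textbf{T2} & \textbf{CPT}\\\midrule
$|X|\le1$ & $m^{-\frac12}$ & $m^{-\frac12}$ & $m^{-\frac\alpha2}$ & $m^{-\frac\alpha2}$\\
$\E e^{|X|^\nu}\le2,\ \nu\ge1$ & $m^{-\frac12}$ & $m^{-\frac12}$ & $m^{-\frac\alpha2}(\log em)^{\frac{1-\alpha}{\nu}}$ & $m^{-\frac\alpha2}$\\
$\E|X|^\beta\le1,\ \beta>2$ & $m^{-\frac12}$ & $m^{-\frac12}$ & $m^{-\frac{\beta\alpha-1}{2\beta-2}}$ & $m^{-\min\{\frac\alpha2,\alpha-\frac1\beta\}}$\\
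$\E X^2\le1$ & $\big(\frac{\log(n/\delta)}{n}\big)^{\frac12}$ & $m^{-\frac12}$ & $\big(\frac{\log(n/\delta)}{n}\big)^{\alpha-\frac12}$ & $m^{\frac12-\alpha}$\\
$\E|X|^\beta\le1,\ 1<\beta<2$ & $m^{\frac1\beta-1}$ & $m^{\frac1\beta-1}$ & $m^{\frac1\beta-\alpha}$ & $m^{\frac1\beta-\alpha}$\\\bottomrule
\end{tabular}
\end{table}

\textit{Related work.}
\citet{bt} bound the plug-in error for law-invariant convex risk measures, and give lower bounds for that estimator on two-point distributions. \citet{be} obtain optimal estimates of CVaR under heavy tails, and \citet{kania} characterizes the coherent risk measures that can be estimated uniformly on a bounded interval. \citet{gopalan} prove bandit lower bounds for H\"older weight functions and bounded arms. These works concern particular families of risk measures. They do not determine the minimax error of the T1 or T2 class under general tail assumptions.

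The behavior of $W_1(F_n,F)$ is well understood \citep{dgm,fg,bl,lei}, and our upper bounds use standard tools. \citet{feldman} give instance-wise lower bounds for estimating a distribution on an interval in $W_1$, by perturbing its dyadic quantile ranges. Their bounds are tight up to polylogarithmic factors, and use a pair of distributions that depends on the instance and on $n$. \citet{liang} and \citet{nwr} show that estimating the Wasserstein distance in higher dimensions is as hard as estimating the distribution, again up to logarithmic factors. Closest to our second moment result, \citet{tran} studies two-sample sliced Wasserstein functionals at the critical moment order. He shows that the plug-in rate is $\sqrt{\log n/n}$ and proves a minimax lower bound of order $(\log n)^{1/4}/\sqrt n$. Our lower bound is for a different functional. It loses no logarithmic factor and holds on every tail class.

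Several ingredients of our proofs come from elsewhere. That membership in a sparse random set is hard to test goes back to \citet{ggr}, and \citet{cfgm} transferred this to distributions on a fixed finite set. Our second moment calculation is a form of soft covering \citep{wyner}. The truncation and two-point arguments behind the term $h_m$ below follow work on mean estimation \citep{bubeck,devroye,dang}. The reduction of convex risk measures to CVaR follows the idea of \citet{kusuoka}.

Section~\ref{sec:prelim} introduces tail classes and states a Wasserstein bound. Section~\ref{sec:risk} defines the risk measures. Sections~\ref{sec:t1} and~\ref{sec:t2} present the bounds for the two types, and Section~\ref{sec:map} specializes them. Section~\ref{sec:bandit} gives the bandit application, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} concludes.

\section{Wasserstein distance and tail classes}\label{sec:prelim}

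Let $\cL$ be the set of distributions on $\R$ with a finite mean. We identify a random variable with its distribution function when only the law matters. Recall that
\[
W_1(F,G)=\int_\R|F-G|=\int_0^1|F^{-1}-G^{-1}|=\sup_{f\ 1\text{-Lipschitz}}\int f\,d(F-G).
\]
For $X\sim F$, write $S_F(x)=\Pp(|X|>x)$, and let $F|_\tau$ be the law of $\max\{-\tau,\min\{X,\tau\}\}$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

\begin{definition}\label{def:tail}
A set $\cP\subset\cL$ is a \emph{tail class} if it is closed under finite mixtures, $0<\sup_{F\in\cP}\E|X|<\infty$, and $G\in\cP$ whenever $S_G\le S_F$ for some $F\in\cP$.
\end{definition}

Examples are $\cB=\{|X|\le1\}$, $\cE_\nu=\{\E e^{|X|^\nu}\le2\}$ for $\nu\ge1$, and $\cM_\beta=\{\E|X|^\beta\le1\}$ for $\beta>1$. Up to scaling and constants, these are the assumptions of \citet{pb}. Another example is $\cP_H=\{F:S_F\le S_H\}$, for any $H\in\cL$ not concentrated at $0$. If $\cP$ is a tail class, then so is $\cP|_\tau=\{F|_\tau:F\in\cP\}$, which consists of the members of $\cP$ supported in $[-\tau,\tau]$.

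Throughout, $n\ge1$, $\delta\in(0,1/10]$, $\ell=\log(1/\delta)$ and $m=n/\ell$. Let $g(x)=\min\{x,\sqrt{x/n}\}$ and $\varphi(x)=\min\{x^2,x\}$, and define
\[
d_n(F)=\int_0^\infty g(S_F(x))\,dx,\qquad
h_m(F)=\inf\Big\{h>0:\ \E\,\varphi\Big(\frac{|X|}{mh}\Big)\le\frac1m\Big\}.
\]
Both quantities are at most $\E|X|$, are monotone in $S_F$, and are positively homogeneous in $X$. Let $d_n(\cP)$ and $h_m(\cP)$ be their suprema over $\cP$, and put
\[
r(\cP)=d_n(\cP)+h_m(\cP).
\]

\begin{lemma}[Wasserstein bound]\label{lem:wass}
Let $\cP$ be a tail class and $\tau=m\,h_m(\cP)$. For every $F\in\cP$,
\[
\E\, W_1(F_n,F)\le4d_n(F)\qquad\text{and}\qquad\Pp\big(W_1(F_n|_\tau,F)>C\,r(\cP)\big)\le\delta.
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:prelim}.\end{proof}

\section{Risk measures and estimators}\label{sec:risk}

A risk measure is a real function of the distribution. Its optimal error on $\cP$ is
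\[
R_{n,\delta}(\rho,\cP)=\inf\Big\{\epsilon:\ \sup_{F\in\cP}\Pp\big(|\hat\rho-\rho(F)|>\epsilon\big)\le\delta\ \text{ for some estimator }\hat\rho\Big\}.
\]
The estimator sees $n$ i.i.d.\ samples from $F$. It may be randomized, and may depend on $\rho$, $\cP$ and $\delta$. We also use this notation with $2\delta$ in place of $\delta$.

\subsection{Type-1 risk measures}

A risk measure on $\cL$ is T1 with parameters $L>0$ and $\kappa\in(0,1]$ if $|\rho(F)-\rho(G)|\le L\,W_1(F,G)^\kappa$ for all $F,G$. We call it $L$-Lipschitz when $\kappa=1$.

Our example starts from a code. A \emph{word} is a finite, possibly empty, sequence of signs $\pm1$. We write $+^k\su$ for $k$ plus signs followed by the word $\su$, and $-^k$ for $k$ minus signs. Let $D(\su,\sv)$ be the least total number of letters that must be deleted from $\su$ and $\sv$ to make them equal. For a law $\mu$ on $\{\pm1\}^k$ and $I\subset\{1,\dots,k\}$, let $\hat\mu(I)=\E_{\sigma\sim\mu}\prod_{j\in I}\sigma_j$.

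\begin{lemma}[Code]\label{lem:code}
There exist $\eta>0$, an integer $k_0\ge100$, and laws $\mu_k$ on $\{\pm1\}^k$ for $k\ge k_0$, with the following properties. Let $\cC$ be the set of all prefixes of the words $+^k\su$ with $k\ge k_0$ and $\su\in\operatorname{supp}\mu_k$. Then
\begin{enumerate}
\item[(a)] $\sum_{I\ne\emptyset}\hat\mu_k(I)^2\,32^{-|I|}\le e^{-k/20}$ for $k\ge k_0$;
\item[(b)] $\Pp\big(D(+^k\su,\cC)<\eta k\big)\le e^{-k/20}$ for $k\ge k_0$ and $\su$ uniform on $\{\pm1\}^k$;
\item[(c)] $D(-^k,\cC)\ge k$ for $k\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{pf:code}.\end{proof}

Fix such a code once and for all. Let $V$ consist of $0$ and the numbers $b$, $b(1+t)$ and $b(1-t)$, where $b,t\in\{4^{-1},4^{-2},\dots\}$. Each element of $V$ has only one such representation. An \emph{array} is a finitely supported $q\in V^{\Z}$ with $\sum_jq_j\le2/3$. The distribution $F_q$ puts mass $q_j$ at the point $4^j$ and the remaining mass at $0$.

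If $q_j=b(1+\sigma t)$ with $\sigma=\pm1$, we say that the index $j$ has \emph{sign} $\sigma$ and \emph{weight} $\omega_j=4^jbt$. All other indices have weight $0$. For each integer power $\omega$ of $4$, let $\su_\omega(q)$ be the word formed by the signs of the indices of weight $\omega$, read in increasing order of $j$. Define
\[
\cA=\{\text{arrays }q:\ \su_\omega(q)\in\cC\text{ for every }\omega\}.
\]
This set is invariant under shifts of the index. Since $\cC$ is closed under taking prefixes, $\cA$ is also closed under replacing all entries above a given index by $0$. Finally, let
\begin{equation}\label{eq:psi}
\psi(X)=\inf\big\{W_1(X,\lambda Y+a):\ Y\sim F_q,\ q\in\cA,\ \lambda>0,\ a\in\R\big\},\qquad
\rho_1(X)=\E X+\tfrac12\psi(X).
\end{equation}

\begin{lemma}\label{lem:psi}
The functional $\psi$ is $1$-Lipschitz. The risk measure $\rho_1$ is $\frac32$-Lipschitz, monotone, cash-additive and positively homogeneous. For every array $q$,
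\begin{equation}\label{eq:sep}
\psi(F_q)\ge\frac1{60}\sum_\omega\omega\,D(\su_\omega(q),\cC).
\end{equation}
\end{lemma}
\begin{proof}See Section~\ref{pf:psi}.\end{proof}

\subsection{Type-2 risk measures}

Fix $\alpha\in(0,1)$. Write $T_\tau(F)=\int_\tau^\infty S_F(x)^\alpha dx$ and $T_\tau(\cP)=\sup_{F\in\cP}T_\tau(F)$. A risk measure on $\{F:T_0(F)<\infty\}$ is T2 with parameters $(\alpha,L,K)$, where $L>0$ and $K\in(0,1]$, if
\begin{equation}\label{eq:t2}
|\rho(F)-\rho(G|_\tau)|\le L\big(\tau^{1-\alpha}W_1(F,G)^\alpha+T_{K\tau}(F)\big)\qquad\text{for all $F,G$ and }\tau>0.
\end{equation}
Up to the values of the constants, this is the definition of \citet{pb} with their exponents set to $\alpha_1=\alpha_2=\alpha_3=\alpha$ and $\gamma=1-\alpha$. These are the exponents that they establish for CPT and its special cases, and we consider no others.

For $k\in\Z$, let $f_k(x)=\big(\min\{x,\,2\cdot4^k-x\}\big)^+$. Define
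\begin{align*}
\rho_2(X)&=\sup_{k\in\Z}\ \min\big\{4^{k(1-\alpha)}\psi(f_k(X))^\alpha,\ T_{2\cdot4^k}(X)\big\},\\
\rho_3(X)&=\sup_{y\ge1}\ \min\Big\{y^{1-\alpha}\big[\big(\E\min\{X^+,1\}-\tfrac18\big)^+\big]^\alpha,\ T_y(X^+)\Big\}.
\end{align*}
In both cases, a small mass far out in the tail increases the sensitivity to the rest of the distribution. The first measure will be hard on all classes. The second is explicit and monotone, and will be hard on the standard classes with more than two moments.

\begin{lemma}\label{lem:t2}
Both $\rho_2$ and $\rho_3$ are T2 with parameters $(\alpha,1,1)$.
\end{lemma}
\begin{proof}See Section~\ref{pf:t2lem}.\end{proof}

\section{Bounds for risk measures of Type 1}\label{sec:t1}

\begin{theorem}\label{thm:t1}
For every tail class $\cP$, $n\ge1$, $\delta\le1/10$ and $\kappa\in(0,1]$, the following hold.
\begin{enumerate}
\item[(a)] Every T1 risk measure $\rho$ with parameters $L,\kappa$ satisfies $R_{n,\delta}(\rho,\cP)\le CL\,r(\cP)^\kappa$. The estimator $\rho(F_n|_\tau)$ with $\tau=m\,h_m(\cP)$ attains this bound.
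\item[(b)] The risk measure $\rho_1$ satisfies $R_{n,\delta}(\rho_1,\cP)\ge c\,r(\cP)$. The risk measure $\psi^\kappa$ is T1 with parameters $1,\kappa$ and satisfies $R_{n,\delta}(\psi^\kappa,\cP)\ge c\,r(\cP)^\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:t1}.\end{proof}

\begin{corollary}[Bound in expectation]\label{cor:exp}
The inequalities \eqref{eq:headline} hold for every tail class and every $n$. Moreover, $\rho_1$ can be estimated with expected error $O(n^{-1/2})$ uniformly on $\cP_H$ if and only if $\int_0^\infty\sqrt{S_H(x)}\,dx<\infty$.
\end{corollary}
\begin{proof}See Section~\ref{pf:t1}.\end{proof}

This integral condition is the classical criterion for the rate $n^{-1/2}$ of the empirical distribution in $W_1$ \citep{dgm,bl}. It is strictly stronger than a finite variance. The corollary shows that it is also necessary for estimating one fixed number by any method.

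The next result shows that the conclusion of Theorem~\ref{thm:t1}(b) cannot hold for a coherent Lipschitz risk measure. Convexity refers to $\rho$ as a function of random variables in $L^1(0,1)$.

\begin{theorem}\label{thm:convex}
Let $\cP$ be a tail class. Every convex $L$-Lipschitz risk measure $\rho$ satisfies $R_{n,\delta}(\rho,\cP)\le CL\,h_m(\cP)$, with the estimator of Theorem~\ref{thm:t1}(a). The mean satisfies $R_{n,\delta}(\E,\cP)\ge c\,h_m(\cP)$.
\end{theorem}
\begin{proof}See Section~\ref{pf:convex}.\end{proof}

This applies to the optimized certainty equivalents of \citet{pb}, to their spectral risk measures when the bounded spectrum is nondecreasing, and to their shortfall risks when the utility is convex.

\begin{remark}
A two-point argument cannot give Theorem~\ref{thm:t1}(b). On $\cM_2$, the Cauchy--Schwarz inequality gives $W_1(F,G)\le\int|x|\,|dF-dG|\le2\big(\int(\sqrt{dF}-\sqrt{dG})^2\big)^{1/2}$. So two distributions that cannot be told apart from $n$ samples are within $O(n^{-1/2})$ in $W_1$, whereas $r(\cM_2)$ is at least of order $\sqrt{\log n/n}$.
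\end{remark}

\section{Bounds for risk measures of Type 2}\label{sec:t2}

For a tail class with $T_0(\cP)<\infty$, define
\[
s(\cP)=\inf_{\tau>0}\ \max\big\{\tau^{1-\alpha}\,r(\cP|_\tau)^\alpha,\ T_\tau(\cP)\big\}.
\]

\begin{theorem}\label{thm:t2}
Let $\alpha\in(0,1)$. For every tail class $\cP$ with $T_0(\cP)<\infty$, every $n\ge1$ and every $\delta\le1/10$, the following hold.
\begin{enumerate}
\item[(a)] Every T2 risk measure $\rho$ with parameters $(\alpha,L,K)$ satisfies $R_{n,\delta}(\rho,\cP)\le C(L/K)\,s(\cP)$. An estimator of the form $\rho(F_n|_\tau)$ attains this bound.
\item[(b)] $R_{n,\delta}(\rho_2,\cP)\ge c\,s(\cP)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:t2}.\end{proof}

We compare this with the CPT-value
\[
\CPT(X)=\int_0^\infty w^+\big(\Pp(u^+(X)>z)\big)dz-\int_0^\infty w^-\big(\Pp(u^-(X)>z)\big)dz.
\]
As in \citet{pb}, the weights $w^\pm$ are $\alpha$-H\"older and vanish at $0$. The continuous utility $u^+$ vanishes on $(-\infty,0]$, and its derivative on $(0,\infty)$ lies between two positive constants. The same holds for $x\mapsto u^-(-x)$.

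\begin{proposition}\label{prop:cpt}
Let $T_0(F)<\infty$ and $\tau>0$. With probability at least $1-\delta$,
\[
|\CPT(F_n|_\tau)-\CPT(F)|\le C\Big(m^{-\alpha/2}\int_0^\tau S_F(x)^{\alpha/2}dx+\tau m^{-\alpha}+T_\tau(F)\Big),
\]
where $C$ depends only on the H\"older constants of $w^\pm$ and the Lipschitz constants of $u^\pm$.
\end{proposition}
\begin{proof}See Section~\ref{pf:cpt}.\end{proof}

\section{Map of the results for standard assumptions}\label{sec:map}

\begin{corollary}\label{cor:table}
Let $m\ge1$. Under the conditions in its caption, the first three columns of rates in Table~\ref{tab:rates} give the orders of $r(\cP)$, $h_m(\cP)$ and $s(\cP)$, and the last column bounds $R_{n,\delta}(\CPT,\cP)$. On $\cE_\nu$, and on $\cM_\beta$ with $\beta>\max\{2,1/\alpha\}$, the monotone risk measure $\rho_3$ also has optimal error of order $s(\cP)$. The constants may depend on $\alpha,\beta,\nu$ and, for CPT, on $u^\pm,w^\pm$.
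\end{corollary}
\begin{proof}See Section~\ref{pf:table}.\end{proof}

By Markov's inequality, the lower bounds at $\delta=1/10$ also apply to the expected error. We can therefore compare with \citet{pb} as follows.
\begin{itemize}
\item For $\beta\ne2$, their bounds in expectation have the optimal order in $n$ for T1 and, after optimizing the truncation level, for T2. The logarithmic factor in their T2 bounds for sub-Gaussian and sub-exponential distributions is also necessary.
\item Their general bounds in expectation are stated for all $\beta>1$, without the logarithmic factor that appears in \citet{lei} at $\beta=2$. At $\beta=2$, no estimator achieves the stated rates for $\rho_1$ or $\rho_2$.
\item For $\beta>2$, we have $\frac{\beta\alpha-1}{2\beta-2}<\min\{\frac\alpha2,\alpha-\frac1\beta\}$. So their CPT bound can be improved by a power of $n$, but not by any argument that uses only \eqref{eq:t2}. (If $\beta\alpha=2$, apply the table with a slightly smaller $\beta$.)
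\item They ask whether truncation improves the T1 concentration bound for heavy tails, and what holds for T2 in that case. The moment rows give the optimal answers when the truncation level may depend on $\delta$.
\end{itemize}

\section{Application: Risk-sensitive bandits}\label{sec:bandit}

Consider $M$ arms with distributions in $\cE_2$ and a known horizon $N\ge\max\{M,3\}$. Let $\Delta_i$ be the amount by which the CPT-value of arm $i$ exceeds the smallest one. The regret is the sum of the gaps of the arms played. For $\alpha>1/2$, the regret bound of \citet{pb} scales as $\Delta_i^{1-1/(\alpha(1-\alpha))}$. They ask whether this can be improved, given that the optimal dependence for bounded arms is $\Delta_i^{1-2/\alpha}$ \citep{gopalan}. The bounded-arm dependence is attainable.

\begin{corollary}\label{cor:bandit}
For every $\alpha\in(0,1)$, a lower confidence bound algorithm has expected regret at most $\sum_{i:\Delta_i>0}\big(C\Delta_i^{1-2/\alpha}\log N+2\Delta_i\big)$, where $C$ depends only on $\alpha$, $u^\pm$ and $w^\pm$.
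\end{corollary}
\begin{proof}See Section~\ref{pf:bandit}.\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the claim in Section~\ref{sec:prelim}}\label{pf:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:wass}]
The empirical frequency of an event of probability $p$ has mean absolute error at most $\min\{2p,\sqrt{p/n}\}$. Hence $\E|F_n(x)-F(x)|\le2g(S_F(|x|))$ for almost every $x$. Integration gives the first claim.

Let $h=h_m(\cP)=\tau/m$, $X\sim F$ and $Y\sim F|_\tau$. Since $\E\varphi(|X|/\tau)\le1/m$,
\begin{equation}\label{eq:bias}
W_1(F|_\tau,F)\le\E(|X|-\tau)^+\le h,\qquad \E Y^2\le\tau^2/m.
\end{equation}
We use Talagrand's inequality in the following form \citep{bousquet}. Let $Y_i$ be i.i.d.\ copies of $Y$, and let $Z=\sup_f|n^{-1}\sum_if(Y_i)-\E f(Y)|$ over a countable class of functions with $|f(Y)|\le\tau$ and $\E f(Y)^2\le v$. Then $Z\le2\E Z+C\sqrt{v\ell/n}+C\tau\ell/n$ with probability at least $1-e^{-\ell}$.

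Any class of $1$-Lipschitz functions on $[-\tau,\tau]$ that vanish at $0$ is separable, and satisfies these conditions with $v=\tau^2/m$. For every such class,
\begin{equation}\label{eq:tal}
\Pp(Z>2\E Z+Ch)\le\delta.
\end{equation}
For the class of all such functions, $Z=W_1(F_n|_\tau,F|_\tau)\le W_1(F_n,F)$. The second claim now follows from the first, \eqref{eq:bias} and \eqref{eq:tal}.
\end{proof}

\subsection{Proofs of the claims in Section~\ref{sec:risk}}

\subsubsection{Proof of Lemma~\ref{lem:code}}\label{pf:code}
\begin{proof}
Let $\mu_k$ be the empirical law of $\lceil2^{k/4}\rceil$ independent uniform words of length $k$. For $I\neq\emptyset$, we have $\E\hat\mu_k(I)^2\le2^{-k/4}$. The sum in (a) therefore has expectation at most $(33/32)^k2^{-k/4}\le e^{-k/20}$. For each $k$, fix a realization that satisfies (a).

For (b), suppose $\eta\le1$ and $D(+^k\su,\sv)<\eta k$ with $\sv\in\cC$. Then $\sv$ has length at most $3k$. Such a word either consists of plus signs or is a prefix of some $+^{k'}\su'$ with $k'<3k$ and $\su'\in\operatorname{supp}\mu_{k'}$. So there are at most $Ck2^{3k/4}$ choices of $\sv$, where $C$ does not depend on $k_0$. The word $+^k\su$ is determined by $\sv$, the positions deleted from $\sv$, and the positions and values of the letters deleted from $+^k\su$. Given $\sv$, the number of possibilities is at most
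\[
\Big(\sum_{i\le\eta k}\binom{3k}{i}\Big)^22^{\eta k}\le2^{(6H_2(\eta/3)+\eta)k},
\]
where $H_2$ is the binary entropy. Choose $\eta$ so that $6H_2(\eta/3)+\eta\le1/8$. The probability in (b) is then at most $Ck2^{-k/8}$. This is at most $e^{-k/20}$ for all $k\ge k_0$ if $k_0$ is large enough.

For (c), note that every word of $\cC$ has at least as many plus signs as minus signs. If $\sv\in\cC$ has $a$ minus signs, then $D(-^k,\sv)\ge k+2a-2\min\{a,k\}\ge k$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:psi}}\label{pf:psi}
\begin{proof}
The functional $\psi$ is the distance to a set that contains the constants and is invariant under translations and dilations. It is therefore $1$-Lipschitz, translation invariant and positively homogeneous. If $X\le Y$, then $\psi(X)-\psi(Y)\le\E|X-Y|=\E Y-\E X$. The stated properties of $\rho_1$ follow.

To prove \eqref{eq:sep}, let $X\sim F_q$ and $Y\sim F_{q'}$ with $q'\in\cA$, and let $\lambda>0$ and $a\in\R$. By shifting $q'$, we may assume that $\lambda\in[1/2,2]$.

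The quantile functions of $X$ and $\lambda Y$ vanish on $(0,1/3]$, so $W_1(X,\lambda Y+a)\ge|a|/3$. The triangle inequality then gives
\begin{equation}\label{eq:s1}
W_1(X,\lambda Y)\le4\,W_1(X,\lambda Y+a).
\end{equation}

Let $I_j$ be the closed interval with endpoints $4^j$ and $\lambda4^j$. Define $f$ to be $\operatorname{sgn}(q_j-q_j')4^j/5$ on $I_j$, linear between consecutive intervals, and $0$ on $(-\infty,0]$. The gap between $I_j$ and $I_{j+1}$ has length at least $4^j$, and $f$ changes by at most $4^j$ across it. Thus $f$ is $1$-Lipschitz, and
\begin{equation}\label{eq:s2}
W_1(X,\lambda Y)\ge\E f(X)-\E f(\lambda Y)=\frac15\sum_j4^j|q_j-q_j'|.
\end{equation}

An element $b(1\pm t)$ of $V$ is at distance at least $3bt/4$ from every other element with the same $b$. It is at distance at least $7b/16$ from all remaining elements. Let $\omega_j,\omega_j'$ be the weights of $j$ in $q,q'$. If $q_j\ne q_j'$, it follows that
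\[
4^j|q_j-q_j'|\ge\tfrac34\max\{\omega_j,\omega'_j\}\ge\tfrac38(\omega_j+\omega_j').
\]
For each $\omega$, deleting from $\su_\omega(q)$ and $\su_\omega(q')$ the letters at indices with $q_j\neq q_j'$ leaves equal words. Hence
\begin{equation}\label{eq:s3}
\sum_j4^j|q_j-q_j'|\ge\frac38\sum_{j:\,q_j\ne q_j'}(\omega_j+\omega_j')\ge\frac38\sum_\omega\omega\,D(\su_\omega(q),\su_\omega(q')).
\end{equation}
Since $\su_\omega(q')\in\cC$ and $3/160\ge1/60$, inequalities \eqref{eq:s1}--\eqref{eq:s3} give \eqref{eq:sep}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:t2}}\label{pf:t2lem}
\begin{proof}
It suffices to compare the terms of the supremum defining $\rho_2$, one at a time, at $F$ and at $G|_\tau$. Put $y=2\cdot4^k$. If $y>\tau$, the term at $G|_\tau$ is $0$, and the term at $F$ lies in $[0,T_\tau(F)]$.

If $y\le\tau$, truncation at $\tau$ does not change the value of $f_k$. Since $f_k$ and $\psi$ are $1$-Lipschitz and $|a^\alpha-b^\alpha|\le|a-b|^\alpha$, the first entries of the two minima differ by at most $\tau^{1-\alpha}W_1(F,G)^\alpha$. The second entries differ by at most
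\[
\int_0^\tau|S_F-S_G|^\alpha+T_\tau(F)\le\tau^{1-\alpha}W_1(F,G)^\alpha+T_\tau(F),
\]
by Jensen's inequality and $\int_0^\infty|S_F-S_G|\le W_1(F,G)$. This proves \eqref{eq:t2} for $\rho_2$. The same two cases apply to $\rho_3$, because truncation at $\tau\ge y\ge1$ does not change $\min\{X^+,1\}$.
\end{proof}

\subsection{A testing lower bound}

Call two sets of distributions \emph{confusable} if no test based on $n$ samples has error probability at most $2\delta$ at every member of both sets. Suppose two subsets of $\cP$ are confusable, with $\rho\le a$ on one and $\rho\ge a+\epsilon$ on the other. Thresholding an estimator at $a+\epsilon/2$ shows that
\begin{equation}\label{eq:red}
R_{n,\delta}(\rho,\cP)\ge R_{n,2\delta}(\rho,\cP)\ge\epsilon/2.
\end{equation}
The two error probabilities of a test between laws $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$ \citep[Lemma~2.6]{tsybakov}. Since $\frac12\delta^{1/32}>4\delta$ for $\delta\le1/10$,
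\begin{equation}\label{eq:two}
\mathrm{KL}(F\|G)\le\frac1{32m}\quad\Longrightarrow\quad\{F\}\text{ and }\{G\}\text{ are confusable.}
\end{equation}

For $X\sim F$, put $p_j=p_j(F)=\Pp(4^j\le|X|<4^{j+1})$. Let $b_j=b_j(F)$ be the power of $4$ in $(p_j/16,p_j/4]$, with $b_j=0$ if $p_j=0$. A \emph{background} for $F$ is an array $z$ with all weights zero and total mass at most $1/4$, such that $z_j=0$ whenever $p_j>0$. The zero array is a background. Nonzero backgrounds are needed only for T2.

\begin{proposition}\label{prop:key}
Let $F\in\cL$ not be concentrated at $0$, and let $v$ be either $h_m(F)$ or $d_n(F)$. There are finite nonempty sets of arrays $\Theta_0\subset\cA$ and $\Theta_1$ such that
\begin{enumerate}
\item[(i)] $q_j\le5p_j/16$ for all $j$ and all $q\in\Theta_0\cup\Theta_1$;
\item[(ii)] $\psi(F_q)\ge cv$ for all $q\in\Theta_1$;
\item[(iii)] for every background $z$, the sets $\{F_{q+z}:q\in\Theta_0\}$ and $\{F_{q+z}:q\in\Theta_1\}$ are confusable.
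\end{enumerate}
For $v=h_m(F)$, we may take $\Theta_i=\{q^i\}$, where the mean of $F_{q^0}$ exceeds that of $F_{q^1}$ by $W_1(F_{q^0},F_{q^1})\ge cv$.
\end{proposition}

\begin{proof}
In each case we will choose $\theta_j\in(0,1]$ for the indices with $p_j>0$, and a finite set $J$ of these indices. Let $t_j$ be the power of $4$ in $(\theta_j/16,\theta_j/4]$, and write $\omega_j=4^jb_jt_j$. Then
\begin{equation}\label{eq:par}
2b_jt_j^2\le\frac{p_j\theta_j^2}{32},\qquad\omega_j\ge\frac{4^jp_j\theta_j}{256}.
\end{equation}
Our arrays have $q_j=b_j(1+\sigma_jt_j)$ with $\sigma_j\in\{0,\pm1\}$ for $j\in J$, and $q_j=0$ elsewhere. They satisfy (i), and $q+z$ has total mass at most $9/16$, so it is an array.

A sample from $F_{q+z}$ can be generated as follows. First draw a label, which is $j\in J$ with probability $2b_j$, is a background index $j$ with probability $z_j$, and is blank otherwise. A blank label gives the value $0$, and a background label $j$ gives $4^j$. For a label $j\in J$, toss a $\pm1$ coin with mean $\sigma_jt_j$, and output $4^j$ on $+1$ and $0$ on $-1$. Revealing the labels and coins can only help a test. Note that the law of the labels does not depend on $\sigma$.

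\emph{A pair of arrays.} Let $q^0$ have all $\sigma_j=0$, and let $q^1$ have all $\sigma_j=-1$. All words of $q^0$ are empty, so $q^0\in\cA$. A coin with mean $-t$ has divergence at most $t^2$ from a fair coin. Together with \eqref{eq:sep} and Lemma~\ref{lem:code}(c), this gives
\begin{equation}\label{eq:pair}
\mathrm{KL}(F_{q^1+z}\|F_{q^0+z})\le\sum_{j\in J}2b_jt_j^2,\qquad\psi(F_{q^1})\ge\frac1{60}\sum_{j\in J}\omega_j.
\end{equation}
Also, $F_{q^0}$ stochastically dominates $F_{q^1}$. So their $W_1$ distance and the difference of their means both equal $\sum_{j\in J}\omega_j$.

\emph{The case $v=h_m(F)$.} Put $\tau=mv$. By continuity, $\E\varphi(|X|/\tau)=1/m$. Take $\theta_j=\min\{4^j/\tau,1\}$. Then $\theta_j^2\le\varphi(4^j/\tau)$ and $4^j\theta_j=\tau\varphi(4^j/\tau)$. From \eqref{eq:par} and $\varphi(4x)\le16\varphi(x)$, we obtain
\[
\sum_j2b_jt_j^2\le\frac1{32m},\qquad\sum_j\omega_j\ge\frac{\tau}{4096\,m}=\frac v{4096}.
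\]
Choose $J$ with $\sum_{j\in J}\omega_j\ge v/8192$. The pair $q^0,q^1$ has all the required properties, by \eqref{eq:two} and \eqref{eq:pair}.

\emph{The case $v=d_n(F)$.} Take $\theta_j=\min\{1,(np_j)^{-1/2}\}$. Then $p_j\theta_j=g(p_j)$ and
\begin{equation}\label{eq:snr}
2nb_jt_j^2\le1/32\qquad\text{for every }j.
\end{equation}
The function $g$ is continuous, increasing and subadditive, and $S_F(x)\le\sum_{j:4^{j+1}>x}p_j$. Hence $v\le\sum_j4^{j+1}g(p_j)\le1024\sum_j\omega_j$. Choose $J$ with $\Omega:=\sum_{j\in J}\omega_j\ge v/2048$.

Let $\omega^*$ be the largest weight in $J$. If $\omega^*\ge\Omega/(8k_0)$, replace $J$ by a single index of weight $\omega^*$. The pair $q^0,q^1$ then works by \eqref{eq:two}, \eqref{eq:pair} and \eqref{eq:snr}, since $n\ge m$. Assume from now on that $\omega^*<\Omega/(8k_0)$.

For $i\ge0$, let $J_i=\{j\in J:\omega_j=4^{-i}\omega^*\}$ and $k_i=\lfloor|J_i|/2\rfloor$. Call level $i$ \emph{long} if $k_i\ge k_0(i+1)$. The other levels have total weight at most
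\[
2k_0\omega^*\sum_{i\ge0}(i+1)4^{-i}\le4k_0\omega^*\le\Omega/2.
\]
A long level has $k_i\ge|J_i|/3$. Using also $k_0\ge100$, we get
\begin{equation}\label{eq:long}
\sum_{i\text{ long}}k_i4^{-i}\omega^*\ge\frac\Omega6,\qquad\sum_{i\text{ long}}e^{-k_i/20}\le\frac1{100}.
\end{equation}
Keep $2k_i$ indices from each long level and remove all other indices from $J$. In each long level, give the $k_i$ smallest kept indices the sign $+1$, and call the other $k_i$ indices \emph{free}. Under the prior $\pi_0$, the free signs of level $i$ have law $\mu_{k_i}$, independently across levels. Under the prior $\pi_1$, all free signs are independent and uniform.

Let $\Theta_0$ be the support of $\pi_0$, so that $\Theta_0\subset\cA$. Let $\Theta_1$ consist of the arrays in the support of $\pi_1$ whose word at each long level $i$ is at distance at least $\eta k_i$ from $\cC$. By Lemma~\ref{lem:code}(b) and \eqref{eq:long}, $\pi_1(\Theta_1)\ge99/100$. By \eqref{eq:sep} and \eqref{eq:long}, $\psi(F_q)\ge\eta\Omega/360$ on $\Theta_1$. This proves (ii).

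For (iii), let $P_0$ and $P_1$ be the laws of all labels and coins in $n$ samples, with $\sigma$ drawn from $\pi_0$ and $\pi_1$ respectively. For a free index $j$, let $N_j$ be the number of labels equal to $j$. Let $\Lambda_j^\pm$ be the likelihood of the corresponding coins when $\sigma_j=\pm1$, and put $Z_j=(\Lambda_j^+-\Lambda_j^-)/(\Lambda_j^++\Lambda_j^-)$. With $I$ ranging over sets of free indices,
\[
\frac{dP_0}{dP_1}=\E_{\sigma\sim\pi_0}\prod_{j\text{ free}}(1+\sigma_jZ_j)=\sum_I\hat\pi_0(I)\prod_{j\in I}Z_j.
\]
Under $P_1$ and conditionally on the labels, the $Z_j$ are independent and have mean zero. Under the same conditioning,
\[
\E\sqrt{1-Z_j^2}=\sum_{\text{coin outcomes}}\sqrt{\Lambda_j^+\Lambda_j^-}=(1-t_j^2)^{N_j/2}.
\]
By Jensen's inequality, the conditional second moment of $Z_j$ is at most $1-(1-t_j^2)^{N_j}\le N_jt_j^2$. The multinomial counts satisfy
\[
\E\prod_{j\in I}N_j=n(n-1)\cdots(n-|I|+1)\prod_{j\in I}2b_j\le\prod_{j\in I}2nb_j.
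\]
Orthogonality, \eqref{eq:snr}, Lemma~\ref{lem:code}(a) and \eqref{eq:long} now give
\[
1+\chi^2(P_0\|P_1)\le\sum_I\hat\pi_0(I)^2\,32^{-|I|}\le\prod_{i\text{ long}}\big(1+e^{-k_i/20}\big)\le e^{1/100}.
\]
The total variation distance between $P_0$ and $P_1$ is therefore at most $\frac12\sqrt{\chi^2}<1/10$. A test with error probability at most $2\delta\le1/5$ on both sets in (iii) would force this distance to be at least $1-\frac25-\frac1{100}$. So no such test exists.
\end{proof}

\subsection{Proofs of the claims in Section~\ref{sec:t1}}

In this subsection we use Proposition~\ref{prop:key} with $z=0$. Property (i) implies $S_{F_q}\le S_F$, so $F_q\in\cP$ whenever $F\in\cP$.

\subsubsection{Proof of Theorem~\ref{thm:convex}}\label{pf:convex}
\begin{proof}
The lower bound follows from \eqref{eq:red} and the last assertion of Proposition~\ref{prop:key}.

For the upper bound, consider the stop-loss distance $\SL(F,G)=\sup_t\big|\int(x-t)^+d(F-G)\big|$, which is at most $W_1(F,G)$. We first show that
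\begin{equation}\label{eq:sl}
|\rho(F)-\rho(G)|\le3L\,\SL(F,G).
\end{equation}
Since $\rho$ is convex and $L$-Lipschitz on $L^1(0,1)$, it has a subgradient $\xi$ at $X=F^{-1}$, and $|\xi|\le L$. Let $\zeta$ be the quantile function of $\xi$. The space is atomless, so $\xi=\zeta(U)$ for some uniform random variable $U$. Put $Y=G^{-1}(U)$. The subgradient and Hardy--Littlewood inequalities give
\[
\rho(F)-\rho(G)\le\E\,\xi X-\E\,\xi Y\le\int_0^1\zeta\,(F^{-1}-G^{-1})\le3L\sup_{a\in[0,1]}\Big|\int_a^1(F^{-1}-G^{-1})\Big|.
\]
The last step is an integration by parts, using that $\zeta$ is nondecreasing and $|\zeta|\le L$. The CVaR identity $\int_a^1F^{-1}=\inf_t\{(1-a)t+\E(X-t)^+\}$ bounds the supremum by $\SL(F,G)$. Exchanging $F$ and $G$ proves \eqref{eq:sl}.

Now use the notation of Section~\ref{pf:prelim}. The variable $Z=\SL(F_n|_\tau,F|_\tau)$ satisfies \eqref{eq:tal}, since it is the supremum for the class of functions $e_t(x)=(x-t)^+-(-t)^+$. By convexity, $e_t(x)/x$ is nondecreasing in $x\ne0$, and it takes values in $[0,1]$. Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the truncated samples, and let $\varepsilon_i$ be independent random signs. Symmetrization, summation by parts and Doob's $L^2$ inequality yield
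\[
\E Z\le\frac2n\,\E\sup_t\Big|\sum_i\varepsilon_ie_t(Y_{(i)})\Big|\le\frac2n\,\E\max_k\Big|\sum_{i\ge k}\varepsilon_iY_{(i)}\Big|\le4\sqrt{\frac{\E Y^2}n}\le4h.
\]
By \eqref{eq:bias} and \eqref{eq:tal}, $\SL(F_n|_\tau,F)\le Ch$ with probability at least $1-\delta$. Apply \eqref{eq:sl}.
\end{proof}

\subsubsection{Proofs of Theorem~\ref{thm:t1} and Corollary~\ref{cor:exp}}\label{pf:t1}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:wass}. For (b), choose $F\in\cP$ and $v\in\{d_n(F),h_m(F)\}$ with $v\ge r(\cP)/4$. Since $\psi$ vanishes on $\Theta_0$, Proposition~\ref{prop:key} and \eqref{eq:red} give
\begin{equation}\label{eq:psilb}
R_{n,\delta}(\psi^\kappa,\cP)\ge R_{n,2\delta}(\psi^\kappa,\cP)\ge c\,r(\cP)^\kappa.
\end{equation}
The T1 property of $\psi^\kappa$ follows from $|a^\kappa-b^\kappa|\le|a-b|^\kappa$.

For the pair in the last assertion of Proposition~\ref{prop:key}, the Lipschitz property of $\psi$ gives $\rho_1(F_{q^0})-\rho_1(F_{q^1})\ge\frac12W_1(F_{q^0},F_{q^1})$. Hence $R_{n,\delta}(\rho_1,\cP)\ge c\,h_m(\cP)$. Since $\psi=2(\rho_1-\E)$, a union bound and Theorem~\ref{thm:convex} give
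\[
R_{n,2\delta}(\psi,\cP)\le2R_{n,\delta}(\rho_1,\cP)+C\,h_m(\cP)\le C\,R_{n,\delta}(\rho_1,\cP).
\]
Together with \eqref{eq:psilb} for $\kappa=1$, this proves (b).

For the corollary, take $\delta=1/10$ and apply Markov's inequality. The middle term of \eqref{eq:headline} is at least $\frac1{10}R_{n,1/10}(\rho_1,\cP)\ge c\,d_n(\cP)$. The estimator $\rho_1(F_n)$ and Lemma~\ref{lem:wass} show that it is at most $\frac32\sup_{\cP}\E W_1(F_n,F)\le6d_n(\cP)$. This proves \eqref{eq:headline}. Finally, $\sqrt n\,d_n(\cP_H)=\int_0^\infty\min\{\sqrt nS_H,\sqrt{S_H}\}$ increases to $\int_0^\infty\sqrt{S_H}$.
\end{proof}

\subsection{Proofs of the claims in Section~\ref{sec:t2}}

\subsubsection{Proof of Theorem~\ref{thm:t2}}\label{pf:t2}
\begin{proof}
Write $s=s(\cP)$ and $A(\tau)=\tau^{1-\alpha}r(\cP|_\tau)^\alpha$. For $a\ge1$, we have $\min\{|X|,a\tau\}\le a\min\{|X|,\tau\}$. Monotonicity and homogeneity of $d_n$ and $h_m$ therefore give
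\begin{equation}\label{eq:A}
a^{1-\alpha}A(\tau)\le A(a\tau)\le aA(\tau).
\end{equation}
So $A$ increases continuously from $0$ to $\infty$. The function $\tau\mapsto T_\tau(\cP)$ is nonincreasing, $1$-Lipschitz, and positive at $0$. Thus there is $\tau_0>0$ with $A(\tau_0)=T_{\tau_0}(\cP)=s$.

\emph{Upper bound.} Put $\tau=\tau_0/K$. Apply Lemma~\ref{lem:wass} to the class $\cP|_\tau$ and the sample truncated at $\tau$. It gives a deterministic level $\tau'\le\tau$ such that $G=F_n|_{\tau'}$ satisfies $W_1(G,F|_\tau)\le Cr(\cP|_\tau)$ with probability at least $1-\delta$. Note that $G|_\tau=G$. On this event, \eqref{eq:t2} applied to the pairs $(F,F)$ and $(F|_\tau,G)$ gives
\[
|\rho(F)-\rho(G)|\le Ls+L\big(CA(\tau)+s\big)\le C(L/K)\,s.
\]

\emph{Lower bound.} Choose $k$ with $8\cdot4^k\le\tau_0<32\cdot4^k$. By \eqref{eq:A}, $A(4^k)\ge s/32$. Choose $F\in\cP|_{4^k}$ and $v\in\{d_n(F),h_m(F)\}$ with $v\ge r(\cP|_{4^k})/4$. Let $\Theta_0,\Theta_1$ be given by Proposition~\ref{prop:key}. Their arrays vanish above the index $k$.

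Next choose $H\in\cP$ with $T_{\tau_0}(H)>s/2$. Let $z_j=b_j(H)$ for $k<j\le k'$, and $z_j=0$ otherwise. This is a background for $F$. For $x\ge2\cdot4^k$, we have $\sum_{j:4^j>x}b_j(H)\ge S_H(4x)/16$, and only indices $j>k$ occur in this sum. By monotone convergence,
\[
\lim_{k'\to\infty}T_{2\cdot4^k}(F_z)\ge\frac1{64}T_{8\cdot4^k}(H)>\frac s{128}.
\]
Fix $k'$ with $T_{2\cdot4^k}(F_z)\ge s/128$.

For $q\in\Theta_0\cup\Theta_1$, we have $q_j+z_j\le\frac12(p_j(F)+p_j(H))$. So the tail of $F_{q+z}$ is bounded by that of the mixture $\frac12(F+H)$, and $F_{q+z}\in\cP$. If $X\sim F_{q+z}$, then for every $i\in\Z$, the law of $f_i(X)$ is given by the array $q+z$ with its entries above $i$ replaced by $0$.

If $q\in\Theta_0$, then $q+z\in\cA$, and all these shortened arrays also lie in $\cA$. Hence $\rho_2(X)=0$. If $q\in\Theta_1$, then $f_k(X)\sim F_q$, and the $k$th term of the supremum gives
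\[
\rho_2(X)\ge\min\big\{4^{k(1-\alpha)}(cv)^\alpha,\ s/128\big\}\ge c\min\{A(4^k),s\}\ge cs.
\]
Proposition~\ref{prop:key}(iii) and \eqref{eq:red} complete the proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:cpt}}\label{pf:cpt}
\begin{proof}
The substitutions $z=u^\pm(x)$ give $|\CPT(F)-\CPT(G)|\le C\int_\R|F-G|^\alpha$. So the error is at most $C(Q+2T_\tau(F))$, where $Q=\int_{-\tau}^\tau|F_n-F|^\alpha$. Since $\ell\ge2$, the moment form of Bernstein's inequality gives, for almost every $x$,
\[
\|F_n(x)-F(x)\|_{L^\ell}\le C\big(\sqrt{S_F(|x|)/m}+1/m\big).
\]
By the inequalities of Minkowski and Jensen,
\[
\|Q\|_{L^\ell}\le\int_{-\tau}^\tau\|F_n(x)-F(x)\|_{L^\ell}^\alpha\,dx\le C\Big(m^{-\alpha/2}\int_0^\tau S_F^{\alpha/2}+\tau m^{-\alpha}\Big).
\]
Markov's inequality gives $\Pp(Q>e\|Q\|_{L^\ell})\le e^{-\ell}=\delta$.
\end{proof}

\subsection{Proof of the claim in Section~\ref{sec:map}}\label{pf:table}

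\begin{proof}[Proof of Corollary~\ref{cor:table}]
Constants in this proof may depend on the parameters listed in the corollary. Note that $n\ge\ell>2$.

\emph{The term $h_m$.} For $\gamma\in[1,2]$, the inequality $\varphi(x)\le x^\gamma$ gives $h_m(F)\le(\E|X|^\gamma)^{1/\gamma}m^{1/\gamma-1}$. This yields the upper bounds. The constant $X=1/2$ belongs to all the classes and has $h_m=1/(2\sqrt m)$. For $\beta<2$, the variable that equals $m^{1/\beta}$ with probability $1/m$, and $0$ otherwise, belongs to $\cM_\beta$ and has $h_m=m^{1/\beta-1}$.

\emph{The term $d_n$.} For $\beta\neq2$, the bound $S_F(x)\le\min\{1,x^{-\beta}\}$ gives $d_n(\cM_\beta)\le Cn^{-\min\{1/2,1-1/\beta\}}\le Ch_m(\cM_\beta)$. The classes $\cB$ and $\cE_\nu$ lie in a rescaling of $\cM_3$, so they are also covered. On $\cM_2$, split the integral at $1$ and $\sqrt n$ to obtain
\[
d_n(F)\le\frac2{\sqrt n}+\frac1{\sqrt n}\Big(\int_1^{\sqrt n}xS_F(x)\,dx\int_1^{\sqrt n}\frac{dx}x\Big)^{1/2}\le C\sqrt{\frac{\log n}n}.
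\]
Conversely, let $S_F(x)=1/(4\max\{x,1\}^2\log n)$ for $0\le x<n^{1/4}$, and $S_F(x)=0$ afterwards. Then $\E X^2=(1+\frac12\log n)/(4\log n)\le1$. For large $n$, we have $S_F\ge1/n$ on $[1,n^{1/4})$, and so $d_n(F)\ge\frac18\sqrt{\log n/n}$. For bounded $n$, the term $h_m$ already has the required order.

\emph{The term $s$.} By monotonicity, $s(\cP)$ lies between $A(\tau)$ and $T_\tau(\cP)$ for every $\tau$. On $\cB$, use $\tau=1$ for the upper bound and $\tau=1/2$ for the lower bound.

On $\cM_\beta$, Markov's inequality and a mass $(2\tau)^{-\beta}$ at $2\tau$ show that $T_\tau(\cM_\beta)\asymp\tau^{1-\beta\alpha}$ for $\tau\ge1$. Let $\bar r$ be the entry of Table~\ref{tab:rates} for $r(\cM_\beta)$, and take $\tau=\max\{1,\bar r^{-1/(\beta-1)}\}$. The distributions used above to bound $r$ from below are supported in $[-\tau,\tau]$. (For $\beta=2$, the last one is needed only when $n$ is large and $\ell\le\log n$, and then $\tau\ge n^{1/4}$.) Thus $r(\cM_\beta|_\tau)\asymp\bar r$, and both $A(\tau)$ and $T_\tau(\cM_\beta)$ have order $\bar r^{(\beta\alpha-1)/(\beta-1)}$. This is the entry in the table.

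On $\cE_\nu$, we have $T_\tau(\cE_\nu)\le Ce^{-\alpha\tau^\nu/2}$, and $\tau=(\log em)^{1/\nu}$ gives the upper bound. The lower bound follows from Theorem~\ref{thm:t2}(a) and the next step.

\emph{The measure $\rho_3$.} Let $y\ge1$, $p\le1/32$ and $\epsilon=1/(24\sqrt m)$. Let $G$ put mass $p$ at $2y$, mass $\frac18-p$ at $1$, and the remaining mass at $0$. Obtain $F$ from $G$ by moving mass $\epsilon$ from $0$ to $1$. Then $\mathrm{KL}(F\|G)\le\chi^2(F\|G)\le12\epsilon^2\le1/(32m)$, while
\[
\rho_3(G)=0,\qquad\rho_3(F)\ge\min\{y^{1-\alpha}\epsilon^\alpha,\ yp^\alpha\}.
\]
For $\cM_\beta$ with $\beta>2$, take $y=m^{1/(2\beta-2)}$ and $p=(2y)^{-\beta}/8$. For $\cE_\nu$, take $y=\max\{1,\frac12(\frac12\log m)^{1/\nu}\}$ and $p=e^{-(2y)^\nu}/8$, so that $p\ge c/\sqrt m$. In each case $F$ and $G$ belong to the class, and the minimum has the order of the T2 entry. Apply \eqref{eq:two} and \eqref{eq:red}.

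\emph{The CPT-value.} On $\cM_\beta$, apply Proposition~\ref{prop:cpt} with $\tau=m^{1/\beta}$ and $S_F(x)\le\min\{1,x^{-\beta}\}$. The last two terms are $O(m^{1/\beta-\alpha})$. The first is $O(m^{-\alpha/2})$ if $\beta\alpha>2$, and $O(m^{1/\beta-\alpha})$ if $\beta\alpha<2$. The classes $\cB$ and $\cE_\nu$ lie in a rescaling of $\cM_{3/\alpha}$, so the same calculation covers them.
\end{proof}

\subsection{Proof of the claim in Section~\ref{sec:bandit}}\label{pf:bandit}

\begin{proof}[Proof of Corollary~\ref{cor:bandit}]
We use the usual confidence bound argument \citep{auer}. Put $\delta=N^{-3}$. By Corollary~\ref{cor:table}, $k$ samples from an arm give an estimate with error at most $\epsilon_k=C(\log N/k)^{\alpha/2}$, with probability at least $1-\delta$. For $k<\ell$, the estimate $0$ has this property, because the CPT-value is bounded on $\cE_2$.

Play each arm once. Afterwards, play an arm that minimizes its estimate minus its current width $\epsilon_k$. With probability at least $1-MN\delta\ge1-1/N$, all the confidence intervals are valid. On this event, a suboptimal arm $i$ with $k\ge1$ samples is played again only if $2\epsilon_k\ge\Delta_i$, that is, only if $k\le C\Delta_i^{-2/\alpha}\log N$. The complementary event contributes at most one to the expected number of plays of each arm. Multiply by $\Delta_i$ and sum over the arms.
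\end{proof}

\section{Conclusions}\label{sec:concl}

On every tail class, the Wasserstein approach with a suitable truncation is optimal up to constants for T1, and for T2 with the CPT exponents whenever the tail integral is bounded. In each case, one fixed risk measure is hardest for all classes, all sample sizes and all confidence levels of at least $0.9$. Better rates therefore require properties beyond these continuity conditions, such as convexity or the integral form of the CPT-value.

The measures $\rho_1$ and $\rho_2$ rely on a code obtained by the probabilistic method, and are not proposed for practical use. Our estimators also need to know the tail class and the confidence level. We leave open an explicit construction of the code, adaptation to an unknown class, and the T2 condition with other exponents.

\end{document}
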